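# Piecewise Linear Neural Networks With Several Outputs and the Dimensional Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider networks with $d$ inputs, $m$ linear outputs, and one hidden layer of saturating piecewise linear (hard-tanh) neurons. Counting weights shows that at least $L_0=\lceil m(N-1)/(d+m+1)\rceil$ hidden neurons are needed to match $N$ arbitrary outputs. We prove that, for $3\le m\le d+1$, a layer of $L_0+13m+18$ neurons can match any outputs on any $N$ inputs in general position. For $m=2$ and any $d$, the same holds with $L_0+O(1+\sqrt N/d)$ neurons. For all $d$ and $m$, it holds with $\lceil mN/(d+m)\rceil+2m-1$ neurons. The sharp leading constant is not determined here for $m=1$ or for $m\ge d+2$.

## INTRODUCTION

A basic question in the design of a layered network is how many hidden neurons it needs in order to store a given list of input/output pairs. This paper answers the question, up to an additive term independent of the length of the list, for piecewise linear networks with $3\le m\le d+1$ and inputs in general position.

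A $(d,L,m)$ network has $d$ inputs, $L$ hidden neurons, and $m$ outputs. It computes

$$F_W(x)=B\,p(Ax+a)+b,\qquad p(t)=\max\{-1,\min\{t,1\}\},$$

where $A$ is $L$ by $d$, $B$ is $m$ by $L$, and $p$ acts on each coordinate. The weight vector $W=(A,a,B,b)$ has $w=(d+m+1)L+m$ entries. Given $N$ pairs $(x_j,y_j)$, we seek $W$ with $F_W(x_j)=y_j$ for all $j$.

For fixed inputs, the map $W\mapsto (F_W(x_j))_j$ is locally Lipschitz. Its image therefore has measure zero when $w<mN$. So, for every set of inputs, almost every list of outputs requires

$$L\ \ge\ L_0=\left\lceil \frac{m(N-1)}{d+m+1}\right\rceil. \tag{1}$$

This is the dimensional bound, which Alltop (Reference 1) quotes from Martin (Reference 2). In the other direction, Reference 1 shows that $d+L-1$ pairs can be accommodated when $L\ge 3m/2$ and both inputs and outputs are in general position. That is about one pair per neuron, whereas Inequality 1 leaves room for $(d+m+1)/m$.

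Several other constructions are known. For one output, Sontag (Reference 3) accommodates about $2L$ pairs. Baum (Reference 4) matches binary outputs on inputs in general position with $\lceil N/d\rceil$ threshold neurons. Yun, Sra, and Jadbabaie (Reference 5) match one-hot outputs on such inputs with $2N/d+2m$ neurons of the type considered here. For one arbitrary real output, Bubeck, Eldan, Lee, and Mikulincer (Reference 6) use $4\lceil N/d\rceil$ rectifier neurons. Madden and Thrampoulidis (Reference 7) use about $2N/d$ neurons, for generic inputs and nonpolynomial analytic transfer functions. Elisseeff and Paugam-Moisy (Reference 8) treat several real outputs and smooth transfer functions, with a sufficient number about twice the dimensional bound. None of these reaches the leading term of Inequality 1 for arbitrary real outputs with $d$ and $m$ fixed.

We show that, for **every** set of $N$ inputs in general position and **every** list of outputs,

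$$L_0+13m+18 \text{ hidden neurons suffice when } 3\le m\le d+1 .$$

Under the same hypothesis on the inputs, $(2N+7\sqrt N)/(d+3)+7$ neurons suffice when $m=2$. Hence the dimensional bound is asymptotically exact for each fixed $d$ and $m$ with $2\le m\le d+1$. The theorem in the last section also covers the other values of $m$. In particular, $\lceil mN/(d+m)\rceil+2m-1$ neurons always suffice for inputs in general position.

For example, a $(2,1000,3)$ network accommodates 1887 pairs, against 1001 in Reference 1 and a dimensional bound of 2001. For the $(20,30,5)$ network of Reference 1, the three numbers are 105, 49, and 157. The new bounds exceed $d+L-1$ whenever $L\ge 3m+2m^2/d$. For narrower networks, Reference 1 may still be better.

Two ingredients are borrowed. The cancellation of nearly equal terms with large output weights is used in References 3, 6, and 7. The production of a jump by two coalescing knots is familiar from spline theory (Reference 9). We arrange these so that each jump costs only one neuron and supplies $d+m$ free numbers. Placing the jump at an input supplies one more, subject to a sign condition. The main step is to meet all the sign conditions while using only a few output directions.

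## BACKGROUND AND NOTATION

Write $t_+=\max\{t,0\}$. If $h$ is an affine function, we call $h_+$ a *hinge*.

**General position.** A subset of $R^d$ is in general position if every subset of at most $d+1$ points is affinely independent. On $u$ such points, the affine functions form a space of dimension $\min\{u,d+1\}$.

**Gaps and knots.** Inputs will be indexed by consecutive integers. *Gap* $j$ lies between indices $j$ and $j+1$. The gaps *of an interval* of indices are those with both ends in the interval.

A *knot* $k$ is a pair of integers $\ell_k\le r_k$ whose *width* $\omega_k=r_k-\ell_k+1$ is 1 or 2. It *occupies* the gaps $\ell_k,\dots,r_k$. Indices $j\le\ell_k$ are *left* of the knot, and indices $j>r_k$ are *right* of it. A knot of width 2 is *pinned*. Its one remaining index $r_k=\ell_k+1$ is its *pivot*.

**Layout.** A layout is a sequence of knots $k=1-m,\dots,K+m$ satisfying

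$$f_k:=\ell_{k+1}-r_k-1\ge 0,\qquad \ell_{k+m}=r_k+d+m \tag{2}$$

wherever the terms are defined. Pinned knots are allowed only if $m\ge2$. The second condition is equivalent to

$$(f_k+\dots+f_{k+m-1})+(\omega_{k+1}+\dots+\omega_{k+m-1})=d+m-1. \tag{3}$$

The *span* of the layout is the number of indices between knots $0$ and $K+1$, namely

$$\ell_{K+1}-r_0=1+\sum_{k=0}^Kf_k+\sum_{k=1}^K\omega_k. \tag{4}$$

**Block.** For $1-m\le i\le K$, block $i$ is the interval $J_i=\{r_i+1,\dots,\ell_{i+m}\}$. It has $d+m$ indices, and the gaps occupied by knots $i+1,\dots,i+m-1$ are gaps of $J_i$.

We use Brouwer's theorem, that a continuous map of a nonempty compact convex subset of Euclidean space into itself has a fixed point. We also use the following result (Reference 10).

**RADO'S THEOREM.** Let $V_1,\dots,V_q$ be subspaces of a finite-dimensional vector space. There are linearly independent vectors $v_k\in V_k$ if and only if $\dim\sum_{k\in I}V_k\ge |I|$ for every $I\subseteq\{1,\dots,q\}$.

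## HINGES ON FINITE SETS

The first lemma converts hinges into neurons and describes a pair of hinges at a pivot.

**LEMMA 1.**

(a) Let $h$ be affine and $\kappa$ real. On a finite subset of $R^d$, each of $h$, $h_+$, and $h_+-(h-\kappa)_+$ has the form $\alpha\,p(h')+\alpha'$, with $h'$ affine and $\alpha,\alpha'$ real.

(b) If $\mu\nu\ge0$ and $\eta=\max\{\mu,0\}+\min\{\nu,0\}$, then $\eta_+-(\eta-\mu-\nu)_+=\mu$.

**PROOF.** For $\kappa>0$ we have

$$h_+-(h-\kappa)_+=\tfrac{\kappa}{2}\bigl(1+p(2h/\kappa-1)\bigr).$$

For $\kappa<0$, exchange the two hinges. The case $\kappa=0$ is trivial. For large $\kappa$, on the finite set, $(h-\kappa)_+=0$ and $h=\kappa\,p(h/\kappa)$. This proves (a).

In (b), $\eta=\mu$ if $\mu,\nu\ge0$, and $\eta=\nu$ if $\mu,\nu\le0$. The identity follows by substitution. ∎

The next lemma shows that hinges can be chosen independent on any set in general position.

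**LEMMA 2.** Let $e\in\{0,1\}$, and let $T$ be an interval of $d+1+q+e$ indices whose points $x_j$ are in general position in $R^d$. Suppose $q$ knots occupy pairwise disjoint sets of gaps of $T$. If $e=1$, suppose also that the first and last gaps of $T$ are unoccupied, and let $y$ be a real function on $T$ that is not affine.

Let $V_k$ be the space of functions on $T$ equal to $h(x_j)$ for $j>r_k$ and to $0$ otherwise, where $h$ is affine and vanishes at the pivot if knot $k$ is pinned. Then one can choose a member of each $V_k$ so that these $q$ functions, together with $y$ if $e=1$, are linearly independent modulo affine functions.

**PROOF.** Let $I$ be a nonempty set of the knots. Cut $T$ into pieces at the knots of $I$, placing the pivot of a pinned knot of $I$ in both adjacent pieces. The sum of the space of affine functions and the $V_k$, $k\in I$, consists exactly of the functions that are affine on each piece. A piece with $u$ indices imposes $(u-d-1)_+$ linear conditions.

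Consider one piece, and let $\iota$ be the number of knots whose gaps all belong to it. Each of the other $q-\iota$ knots has a gap outside the piece. If $e=1$, the piece also omits the first or last gap of $T$, which is unoccupied. Since $T$ has $d+q+e$ gaps, the piece has at most

$$(d+q+e)-(q-\iota)-e=d+\iota$$

gaps. It therefore imposes at most $\iota$ conditions.

No knot of $I$ is counted in any $\iota$, and no knot is counted twice. So there are at most $q-|I|$ conditions in all. The functions on $T$ modulo affine functions form a space of dimension $q+e$. In that quotient, $\sum_{k\in I}V_k$ thus has dimension at least $|I|+e$. If $e=1$, factor out $y$ as well, which lowers the dimension by at most one. Rado's Theorem now applies. ∎

We next fix the setting for Lemmas 3 and 5. We are given $N$ pairs with inputs in general position, a layout of span at least $N$ with $r_0=0$, and an integer $\pi\ge\max\{1,m-1\}$.

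Choose a linear function $t$ taking distinct values on the inputs, and number the pairs $1,\dots,N$ in increasing order of $t$. Add auxiliary inputs at both ends, with output $0$, until all indices from $\ell_{1-m}$ to $r_{K+m}+1$ are in use. This can be done with $t(x_j)$ increasing and general position preserved, because each new point need only avoid finitely many proper affine subspaces.

A *family* is a list $h=(h_k)$ of affine functions, $2-m\le k\le K+m-1$, such that $h_k$ is negative at all inputs left of knot $k$ and positive at all inputs right of it. A family is *regular* if, for every $i$, the affine functions and the hinges $(h_k)_+$, $i<k<i+m$, span all real functions on $J_i$.

Since $|J_i|=(d+1)+(m-1)$, a regular family determines unique affine maps $P_i:R^d\to R^m$ and vectors $\gamma_{ik}\in R^m$ such that

$$Y_i=P_i+\sum_{i<k<i+m}\gamma_{ik}(h_k)_+\quad\text{satisfies}\quad Y_i(x_j)=y_j\ \text{ for } j\in J_i. \tag{5}$$

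Regularity is an open condition, and $P_i$ and $\gamma_{ik}$ depend continuously on $h$.

If knot $k$ is pinned and $1\le k\le K$, its pivot lies immediately after block $k-m$ and immediately before block $k$. Its two *defects* are the vectors

$$\lambda_k=y_{r_k}-Y_{k-m}(x_{r_k}),\qquad \rho_k=Y_k(x_{r_k})-y_{r_k}.$$

Nonzero defects remain nonzero under a small change of $h$. To treat all outputs, including degenerate ones, we also need zero defects to remain zero.

**LEMMA 3.** There is a regular family $h^0$, with defects $\lambda_k^0$ and $\rho_k^0$, that has the following properties.

(a) The linear part of $h^0_k$ depends only on $k$ modulo $\pi$, and $h_k^0$ vanishes at the pivot if knot $k$ is pinned.

(b) Let $h$ be any regular family with $h_k=h_k^0$ for $k\notin\{1,\dots,K\}$. Suppose that, for every pinned $k\in\{1,\dots,K\}$,

$$h_k(x_{r_k})\le0\ \text{ if }\lambda_k^0=0,\qquad h_k(x_{r_k})\ge0\ \text{ if }\rho_k^0=0. \tag{6}$$

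Then $\lambda_k=0$ whenever $\lambda_k^0=0$, and $\rho_k=0$ whenever $\rho_k^0=0$.

**PROOF.** The lists of affine functions satisfying (a) form a vector space. Its parameters are $\pi$ linear functions and one constant for each unpinned knot. The families form an open subset, which is nonempty because all the linear functions may be taken equal to $t$. On this subset, $(h_k)_+$ equals $h_k$ at the inputs right of knot $k$ and $0$ at the others.

Any $q\le m-1$ consecutive knots have distinct residues modulo $\pi$. As the parameters range over the whole vector space, their functions $h_k$ therefore vary independently, subject only to vanishing at pivots. By Lemma 2, each independence assertion of that lemma for such knots is the nonvanishing of a determinant that is a nonzero polynomial in the parameters. There are finitely many of these determinants, where $y$ ranges over the output coordinates. Choose a family $h^0$ at which none of them vanishes.

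The case $e=0$, $T=J_i$ shows that $h^0$ is regular. The case $e=1$ gives the following property.

> (G) Suppose $T$ and $q\le m-1$ consecutive knots satisfy the hypotheses of Lemma 2 for $e=1$. If the outputs on $T$ equal an affine map plus a combination, with vector coefficients, of these $q$ hinges $(h^0_k)_+$, then the outputs are affine on $T$.

To prove (b), suppose $\lambda_k^0=0$ and put $i=k-m$. Then $Y_i^0$, the function in Equation 5 for $h^0$, matches the outputs on $\{r_i+1,\dots,r_k\}$. The last gap of this interval is $\ell_k$, which is not occupied by any of the knots $i+1,\dots,k-1$.

Suppose first that $\ell_{i+1}>r_i+1$. Then the first gap is also unoccupied, and by (G) the outputs are affine on the interval. By uniqueness, $Y_i$ is this affine map for every regular $h$. Hence $\lambda_k=0$.

Suppose instead that $\ell_{i+1}=r_i+1$. Equation 2 gives $r_{i+1}-r_i=\ell_{k+1}-\ell_k\ge2$. So knot $i+1$ is pinned, $r_{i+1}=r_i+2$, and $\ell_{k+1}=r_k+1$. Let $T=\{r_{i+1},\dots,r_k\}$. It has $d+m$ indices, and

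$$J_i=\{r_{i+1}-1,\dots,r_k-1\},\qquad J_{i+1}=\{r_{i+1}+1,\dots,r_k+1\}.$$

The hinge $(h^0_{i+1})_+$ is affine on $T$. The $m-2$ knots $i+2,\dots,k-1$ leave the first and last gaps of $T$ unoccupied. By (G), the outputs on $T$ agree with an affine map $Q$.

The hinge $(h_k^0)_+$ vanishes on $T$ and is positive at index $r_k+1$. By uniqueness, $Y^0_{i+1}=Q+\gamma(h^0_k)_+$ for some vector $\gamma$. Thus $\rho^0_{i+1}=0$ if $i+1\ge1$, and then Condition 6 gives $h_{i+1}(x_{r_{i+1}})\ge0$. If $i+1\le0$, the same inequality holds because $h_{i+1}=h_{i+1}^0$.

It follows that $(h_{i+1})_+-h_{i+1}$ vanishes on $T$, and it is positive at index $r_{i+1}-1$. By uniqueness again,

$$Y_i=Q+\gamma'\bigl((h_{i+1})_+-h_{i+1}\bigr)$$

for some vector $\gamma'$. Evaluation at $x_{r_k}$ gives $\lambda_k=0$.

For $\rho_k$, reverse the order of the inputs and of the knots, and replace each $h_k$ by $-h_k$. Since $(-h)_+=h_+-h$, this preserves the block interpolants and (G). It also preserves Equation 2, interchanges the two defects up to sign, and interchanges the two parts of Condition 6. The argument above then applies. ∎

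The last lemma of this section will control the signs at the pivots. It provides a sequence of simplices that turns in any prescribed way but uses few hyperplanes.

**LEMMA 4.** Let $n\ge2$, and prescribe "same" or "opposite" for each $k=1,\dots,K$. There are points $v_{-n},\dots,v_K$ in $R^n$ such that:

(a) any $n+1$ consecutive points are affinely independent;

(b) $v_k$ and $v_{k-n-1}$ lie on the same side or on opposite sides, as prescribed, of the hyperplane $H_k$ through $v_{k-n},\dots,v_{k-1}$;

(c) the pair $(H_k,\ k\bmod n)$ takes at most $12n+30$ values.

**PROOF.** We first give a construction satisfying (a) and (b). Let $z_0,\dots,z_n$ be the vertices of a regular simplex centered at $0$. They determine $n+1$ rays. Call $z_i$ the *inner* point and $2z_i$ the *outer* point of its ray.

Begin the sequence with $z_0,\dots,z_n$. We maintain the property that the last $n$ points form a list of one of two types.

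*Type 1.* The points lie on different rays, and all are inner except possibly the oldest.

*Type 2.* The list contains some $z_i$ immediately followed by $2z_i$. The other $n-2$ points are inner and lie on distinct other rays.

For a list of Type 1, the hyperplane has equation $\psi=1$, where $\psi$ is linear and positive on the $n$ rays used. The newest point is an inner point $z_i$, since $n\ge 2$. Let $z_j$ be the inner point of the unused ray. Then $\psi(2z_i)=2$, and $\psi(z_j)<0$ because the $z$'s sum to zero. So $2z_i$ and $z_j$ lie on opposite sides. Appending $2z_i$ and dropping the oldest point gives Type 2. Appending $z_j$ gives Type 1.

For a list of Type 2, the hyperplane is the linear span of $n-1$ rays. The inner points of the two unused rays lie outside it, and their sum lies in it. They are therefore on opposite sides. Appending either one gives Type 1 if the point dropped is $z_i$, and Type 2 otherwise.

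At each stage, one of the two candidates meets the prescription, and (a) is preserved. At most $(n+1)^2+\binom{n+1}{2}$ hyperplanes occur. This number is 12 for $n=2$ and 22 for $n=3$.

To obtain (c), divide the residues modulo $n$ into groups of size 2, with one group of size 3 if $n$ is odd. Write $R^n$ as a product with one factor $R^{n'}$ for each group of size $n'$. In each factor, run the construction above with the prescriptions of those $k\ge1$ that belong to its group.

Now interleave these sequences. Start at the product of their first points. For $1-n\le k\le K$, let the step $v_k-v_{k-1}$ move only the factor to which $k$ belongs, by the next step of that factor's sequence.

Any $n$ consecutive steps contain $n'$ consecutive steps from each factor, so they form a basis. This proves (a). The hyperplane $H_k$ is the product of the current hyperplane of the factor of $k$ with all the other factors. In the factor of $k$, the components of $v_{k-n-1}$ and $v_k$ are $n'+1$ places apart in that factor's sequence. This proves (b).

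Finally, a group of size 2 contributes at most $2\cdot12=24$ pairs in (c), and a group of size 3 contributes at most $3\cdot22=36+30$. ∎

**EXAMPLE.** Take $d=2$ and $m=3$, and pin knot $k$ at index $2k$. Block $i$ consists of the five indices $2i+1,\dots,2i+5$. It is interpolated by an affine map and the hinges at $2i+2$ and $2i+4$. The span is $2K+1$. Each additional knot will cost one neuron, which has six weights, and will accommodate two more pairs, which contain six output values.

## WEIGHT ASSIGNMENT

**THEOREM.** Let $d,m,N\ge1$. Let $x_1,\dots,x_N$ be in general position in $R^d$, and let $y_1,\dots,y_N\in R^m$ be arbitrary. In each of the following cases, there is a $(d,L,m)$ network with $F_W(x_j)=y_j$ for all $j$.

*Case 1.* $3\le m\le d+1$ and $L\ge \left\lceil \dfrac{m(N-1)}{d+m+1}\right\rceil+13m+18$.

*Case 2.* $m=2$ and $L\ge \dfrac{2N+7\sqrt N}{d+3}+7$.

*Case 3.* $m\ge d+2$ and $L\ge \left\lceil \dfrac{(m-1)(N-1)}{d+m-1}\right\rceil+13m+18$.

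*Case 4.* $m$ is arbitrary and $L\ge \left\lceil \dfrac{mN}{d+m}\right\rceil+2m-1$.

One construction serves all four cases. Keep the setting of Lemma 3 and its family $h^0$.

A *frame* consists of vectors $\varphi^0_{1-m},\dots,\varphi^0_K$ and nonzero vectors $\beta^0_1,\dots,\beta^0_K$ in $R^m$ satisfying three conditions.

(F1) Any $m$ consecutive vectors $\varphi_i^0$ form a basis.

(F2) $\varphi_i^0\cdot\beta_k^0=0$ for $k-m<i<k$.

By (F1) and (F2), $\varphi^0_{k-m}\cdot\beta_k^0$ and $\varphi_k^0\cdot\beta_k^0$ are nonzero.

(F3) For each pinned $k\in\{1,\dots,K\}$ with $\lambda_k^0\ne0$ and $\rho_k^0\ne0$,

$$\frac{\varphi^0_{k-m}\cdot\lambda_k^0}{\varphi^0_{k-m}\cdot\beta_k^0}\;\cdot\;\frac{\varphi^0_{k}\cdot\rho_k^0}{\varphi^0_{k}\cdot\beta_k^0}>0 .$$

For $k,k'\in\{1,\dots,K\}$, write $k\sim k'$ if $\beta_k^0=\beta_{k'}^0$ and $k\equiv k'\pmod\pi$. The equivalence classes are called *strands*.

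**LEMMA 5.** If there is a frame with $S$ strands, then $m+K+S$ hidden neurons suffice to match the given pairs.

**PROOF.** Let $\Omega$ be the set of lists $(\beta_k,h_k)_{1\le k\le K}$ that lie within distance $\delta$ of $(\beta^0_k,h_k^0)_{1\le k\le K}$ and satisfy Condition 6. Here affine functions are identified with their coefficient vectors. For the other values of $k$, put $h_k=h_k^0$. The set $\Omega$ is nonempty, compact, and convex. We take $\delta>0$ small enough that $h$ is always a regular family, and decrease it finitely many times below.

Let $\varphi_i$ be the orthogonal projection of $\varphi_i^0$ onto the orthogonal complement of

$$\{\beta_k:\ i<k<i+m,\ 1\le k\le K\}.$$

At the base point these $\beta_k$ are independent, because their inner products with the corresponding $\varphi_k^0$ form a nonsingular triangular matrix. For small $\delta$, therefore, $\varphi_i$ is continuous on $\Omega$, and it equals $\varphi^0_i$ at the base point. Conditions (F1) and (F2) then hold for $\varphi_i$ and $\beta_k$ throughout $\Omega$.

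*A piecewise affine interpolant.* For $0\le k\le K$, define an affine map $G_k:R^d\to R^m$ by

$$\varphi_i\cdot G_k=\varphi_i\cdot\Bigl(P_i+\sum_{i<s\le k}\gamma_{is}h_s\Bigr),\qquad k-m<i\le k. \tag{7}$$

An index $j$ with $r_k<j\le\ell_{k+1}$ belongs to all $m$ of these blocks $J_i$. At $x_j$, the expression in parentheses equals $Y_i(x_j)=y_j$. Hence

$$G_k(x_j)=y_j\quad\text{for } r_k<j\le \ell_{k+1}. \tag{8}$$

For $1\le k\le K$, define $c_k\in R^m$ by

$$\varphi_i\cdot c_k=\varphi_i\cdot\gamma_{ik}\quad (k-m<i<k),\qquad \varphi_k\cdot c_k=0 .$$

The values of $G_k-G_{k-1}-c_kh_k$ are orthogonal to $\varphi_{k-m+1},\dots,\varphi_{k-1}$, whose orthogonal complement is spanned by $\beta_k$. Thus

$$G_k-G_{k-1}=c_kh_k+\beta_kg_k \tag{9}$$

for a unique real affine function $g_k$.

Suppose knot $k$ is pinned, and put $j=r_k$. This index belongs to $J_i$ for $k-m<i<k$. By Equations 5 and 7, the vector $y_j-G_{k-1}(x_j)-c_kh_k(x_j)_+$ is orthogonal to the corresponding $\varphi_i$. So there is a unique real $\mu_k$ with

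$$y_j=G_{k-1}(x_j)+c_kh_k(x_j)_++\mu_k\beta_k. \tag{10}$$

Put $\nu_k=g_k(x_j)-\mu_k$. Equations 9 and 10 give

$$G_k(x_j)-y_j=c_k\bigl(h_k(x_j)-h_k(x_j)_+\bigr)+\nu_k\beta_k. \tag{11}$$

All these quantities are continuous on $\Omega$.

*The signs at the pivots.* Continue with $j=r_k$. By Equation 7,

$$\varphi_{k-m}\cdot G_{k-1}(x_j)=\varphi_{k-m}\cdot Y_{k-m}(x_j),\qquad \varphi_k\cdot G_k(x_j)=\varphi_k\cdot Y_k(x_j).$$

Take the inner product of Equation 10 with $\varphi_{k-m}$, and of Equation 11 with $\varphi_k$. This yields

$$\mu_k=\frac{\varphi_{k-m}\cdot\lambda_k-(\varphi_{k-m}\cdot c_k)\,h_k(x_j)_+}{\varphi_{k-m}\cdot\beta_k},\qquad \nu_k=\frac{\varphi_k\cdot\rho_k}{\varphi_k\cdot\beta_k}.$$

If $\lambda_k^0=0$, Lemma 3 and Condition 6 give $\mu_k=0$ throughout $\Omega$. If $\rho_k^0=0$, they give $\nu_k=0$ throughout $\Omega$. If both defects are nonzero, (F3) gives $\mu_k\nu_k>0$ at the base point, and hence on $\Omega$ for small $\delta$. We now fix $\delta$, so that $\mu_k\nu_k\ge0$ on $\Omega$ for every pinned $k$.

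Put $\eta_k=\max\{\mu_k,0\}+\min\{\nu_k,0\}$ for pinned knots, and $\eta_k=0$ for the others. Then

$$\eta_k\le0\ \text{ if }\lambda_k^0=0,\qquad \eta_k\ge0\ \text{ if }\rho_k^0=0. \tag{12}$$

*A fixed point.* Let $q_k$ be the affine function that has the same linear part as $\sum_{s\le k,\ s\sim k}g_s$ and satisfies $q_k(x_{r_k})=\eta_k$. For $M>0$, consider the continuous map on $\Omega$ given by

$$\beta_k\ \mapsto\ \beta_k^0+\frac1M\sum_{s<k,\ s\sim k}c_s,\qquad h_k\ \mapsto\ h_k^0+\frac1M\,q_k. \tag{13}$$

The $c_s$ and $q_k$ are bounded on $\Omega$ and do not depend on $M$. For large $M$, the image is therefore within distance $\delta$ of the base point. The new $h_k$ takes the value $\eta_k/M$ at a pivot, so Condition 6 holds by Equation 12. Thus the map sends $\Omega$ into itself.

By compactness, we may also take $M$ so large that, everywhere on $\Omega$,

$$\tilde h_k=h_k-g_k/M$$

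is negative at the inputs left of knot $k$ and positive at those right of it. Brouwer's theorem provides a fixed point of the map in Equation 13. We use this point from now on.

*The network.* Define

$$F=G_0+\sum_{k=1}^K\Bigl[(M\beta_k+c_k)(h_k)_+-M\beta_k(\tilde h_k)_+\Bigr]. \tag{14}$$

The $k$th bracket vanishes at the inputs left of knot $k$. At the inputs right of it, the bracket equals $c_kh_k+\beta_kg_k=G_k-G_{k-1}$. At a pivot $j=r_k$, we have

$$Mh_k(x_j)=\eta_k,\qquad M\tilde h_k(x_j)=\eta_k-\mu_k-\nu_k .$$

By Lemma 1(b), the bracket there equals $c_kh_k(x_j)_++\mu_k\beta_k$. The sum in Equation 14 therefore telescopes. Equations 8 and 10 give $F(x_j)=y_j$ for $r_0<j\le\ell_{K+1}$, which includes all the given pairs.

It remains to count neurons. Let $k<k'$ be consecutive members of a strand. At the fixed point,

$$M\beta_{k'}=M\beta_k+c_k .$$

Also, $\tilde h_{k'}$ and $h_k$ have the same linear part, by Equation 13 and Lemma 3(a). So $\tilde h_{k'}=h_k-\kappa$ for a constant $\kappa$. The first term of bracket $k$ and the second term of bracket $k'$ combine into

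$$M\beta_{k'}\bigl[(h_k)_+-(h_k-\kappa)_+\bigr].$$

By Lemma 1(a), this is the contribution of one neuron, up to a constant.

A strand with $u$ knots gives $u-1$ such pairs and two leftover hinges, so it needs $u+1$ neurons. The coordinates of $G_0$ need $m$ more. All constants are absorbed in the output bias. The total is $m+K+S$. ∎

**PROOF OF THE THEOREM.** Surplus neurons can be given output weight zero. By Lemma 5, it is enough in each case to supply a layout of span at least $N$ and a frame with few strands. A layout is specified by its numbers $\omega_k$ and $f_k$, subject to Equation 3.

In Cases 1 to 3 we take $\pi=m-1$ and obtain the frame as follows. Choose $\varphi\ne0$ in $R^m$ that is not orthogonal to any nonzero defect of $h^0$, and identify $\varphi^\perp$ with $R^{m-1}$. At a pinned knot with two nonzero defects, prescribe "same" if

$$(\varphi\cdot\lambda_k^0)(\varphi\cdot\rho_k^0)>0,$$

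and "opposite" otherwise. At the other knots, any prescription will do.

Suppose points $v_{1-m},\dots,v_K$ satisfy Lemma 4(a) with $n=m-1$, and satisfy Lemma 4(b) at the pinned knots. Put $\varphi_i^0=\varphi+\varepsilon v_i$. Take $\varepsilon>0$ so small that $\varphi_i^0$ and $\varphi$ have inner products of the same sign with each nonzero defect. Then (F1) holds.

Let $\beta_k^0$ be a nonzero vector orthogonal to $\varphi+\varepsilon H_k$, using the same vector whenever the hyperplane is the same. Then (F2) holds. The function $v\mapsto(\varphi+\varepsilon v)\cdot\beta_k^0$ is affine with zero set $H_k$. Hence $(\varphi^0_{k-m}\cdot\beta^0_k)(\varphi^0_k\cdot\beta^0_k)$ is positive for "same" and negative for "opposite". This is (F3).

The number $S$ of strands is at most the number of pairs $(H_k,\ k\bmod (m-1))$. For $m\ge3$, Lemma 4 gives $S\le12m+18$, so $K+13m+18$ neurons suffice.

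*Case 1.* Pin every knot. Put $f_k=d+1-m$ when $m$ divides $k$, and $f_k=0$ otherwise. Equation 3 holds. By Equation 4, the span is

$$1+2K+(d+1-m)\bigl(\lfloor K/m\rfloor+1\bigr)\ \ge\ 1+\frac{K(d+m+1)}{m}.$$

Take $K=L_0$.

*Case 2.* Put $D=d+3$ and $R=\lceil\sqrt N/D\rceil$. Pin all knots except those with $k\equiv-1$ or $0\pmod{R+2}$. Equation 3 reads $f_{k-1}+\omega_k+f_k=d+1$. Start with $f_{-1}=1$ and $f_0=d-1$. A pinned knot replaces $f$ by $d-1-f$. A pair of unpinned knots replaces $f$ by $d-f$ and then restores it. Thus every $f_k$ is nonnegative.

Here $n=1$, and we construct the $v_k$ directly. Start with $v_{-1}=1$ and $v_0=0$. At a pinned knot, take $v_k=v_{k-1}\pm1$, with the sign that meets the prescription. At an unpinned pair $k,k+1$, take $v_k\in\{1,-1\}$ different from $v_{k-1}$, and take $v_{k+1}=0$. Consecutive points are distinct, and all are integers in $[-R,R]$. Since $H_k=\{v_{k-1}\}$, we have $S\le2R+1$.

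Let $K=2U-1$ and $\theta=2/(R+2)$. By Equation 2, the span is $U(d+2)$ plus the number of pinned knots among $2,4,\dots,2U-2$. At most $\theta U$ of these knots are unpinned. So the span is at least $U(D-\theta)-1$, and we take

$$U=\left\lceil\frac{N+1}{D-\theta}\right\rceil .$$

Since $D\ge4$, $\theta\le D/6$, and $\theta\le2D/\sqrt N$, we have $U\le(N+2.4\sqrt N)/D+1.3$. Therefore

$$m+K+S\le2U+2R+2\le\frac{2N+6.8\sqrt N}{D}+6.6 .$$

*Case 3.* Put $f_k=0$ for all $k$. Pin the knots congruent to one of $1,\dots,d$ modulo $m-1$. Any $m-1$ consecutive knots include exactly $d$ pinned ones, so Equation 3 holds. The span is at least $1+K+dK/(m-1)$. Take

$$K=\left\lceil\frac{(m-1)(N-1)}{d+m-1}\right\rceil .$$

*Case 4.* Pin no knots. Put $f_k=d$ when $m$ divides $k$, and $f_k=0$ otherwise. Equation 3 holds, and the span is

$$1+K+d\bigl(\lfloor K/m\rfloor+1\bigr)\ \ge\ \frac{(K+1)(d+m)}{m}.$$

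Take $K=\lceil mN/(d+m)\rceil-1$ and $\pi=m$. Let both $\varphi_k^0$ and $\beta_k^0$ be the coordinate vector numbered $k$ modulo $m$. Conditions (F1) and (F2) hold, (F3) is vacuous, and $S\le m$. Thus $K+2m$ neurons suffice. ∎

**REMARKS.** Inequality 1 holds for every set of inputs. So, when $3\le m\le d+1$, the least number of neurons that can match all outputs lies between $L_0$ and $L_0+13m+18$ for each set in general position. The geometry of the set can change this number by at most $13m+18$, however large $N$ is.

Saturation on both sides is essential. A rectifier neuron has only $d+m$ independent parameters after rescaling, so a rectifier network needs at least $m(N-1)/(d+m)$ neurons to match all outputs. For fixed $d$ and $m$ and large $N$, Cases 1 to 3 use fewer.

The dimensional bound is not always attainable with one output. For $d=m=1$, the function $F_W$ has at most $2L$ breakpoints, so alternating outputs force $N\le2L+2$ (compare References 3 and 5). Case 4 gives $N=2L-2$ there, while Inequality 1 allows $3L+1$. We have not determined the sharp leading constant for $m=1$ with $d\ge2$, or for $m\ge d+2$. Nor do we know whether the term in $\sqrt N$ is needed in Case 2.

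The weights are obtained in the following order. The procedure proves existence; no bound is claimed on its running time or on the size of the weights.

1. Choose the layout for the relevant case, order the inputs along a line, and add the auxiliary pairs.
2. Choose the family $h^0$ of Lemma 3 and compute its defects.
3. Choose the frame, using the signs of the defects at the pinned knots.
4. Take $M$ large and a fixed point of the map in Equation 13.
5. Pair the hinges of Equation 14 along each strand, and convert them to neurons by Lemma 1.
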